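# The All-sky Likelihood Is Local: Edge Effects and Joint Fits in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A γ-ray source catalog is meant to maximize a single Poisson likelihood for the whole sky. In practice it is assembled from fits to regions of interest (ROIs), each made with the outside sources held fixed. Overlapping sources can make the joint problem arbitrarily ill-conditioned. Standard theory then neither bounds the edge effects nor promises that the ROI fits reach the joint maximum in a reasonable time.

We obtain both guarantees for King (Moffat) point-spread functions on a flat, periodic, finely binned sky, with constants independent of the number and separation of the sources. At bounded contrast or high exposure, the influence of a residual on the fit decays with distance almost as fast as the tail of the point-spread function. For any data, refitting randomly placed ROIs brings the deviance within a factor $1+\varepsilon$ of its minimum, up to a negligible additive term, in $O(\log M+1/\varepsilon)$ sweeps, where $M$ is the size of the problem. On a well-exposed sky the convergence is geometric, whereas disjoint tiles can require polynomially many iterations. For a catalog, the joint fit can be computed in time nearly linear in the sky area and polylogarithmic in the exposure.

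## 1. Overview

In his thesis on the *pointlike* package, Kerr [1] judged a joint maximum likelihood fit of all *Fermi*-LAT sources to be out of reach, and replaced it with an iteration over ROIs. He identified two difficulties. Sources outside an ROI are frozen at values that may be wrong, and neighboring ROIs can trade flux for many iterations. Both come down to one question: can source confusion pass an error from neighbor to neighbor, farther than the point-spread function (PSF) carries photons? We give conditions under which it cannot, and use the same mechanism to make the joint fit fast.

In Section 2, we define the binned likelihood for a multi-band instrument.

Section 3 contains the main tool. The difference between two skies can be cut into local pieces without increasing its Fisher information by more than a constant factor, however strongly its sources cancel. This relies on the King form and is false for a Gaussian PSF.

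In Section 4, we bound edge effects (Theorem 1) and show that the decay exponent cannot be improved.

Section 5 treats the iteration. We explain the oscillation seen in [1], give a prescription that avoids it, and prove its rate of convergence (Theorem 2).

In Section 6, we show that a refit can account for every pixel in the sky at little more than local cost. This gives the running time (Theorem 3). The main tool is proved in the Appendix.

## 2. Likelihood for a Confused Sky

### 2.1 Sources, Bands, and Pixels

We adopt the flat-sky approximation and take the sky to be a square torus $\mathbb T$ of side $\ell$. Objects on $\mathbb T$ are extended periodically when convolved. Integrals are over $\mathbb T$, except that the displacement $w$ ranges over $\mathbb R^2$.

Energy band $b$ has the King PSF
$$K_b(x)=\frac{\gamma-1}{\pi a_b^2}\Big(1+\frac{|x|^2}{a_b^2}\Big)^{-\gamma},\qquad \gamma>1 .$$
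The number of bands and their widths are arbitrary, and $a=\max_b a_b$. Band $b$ is binned in square pixels of side $h_b$, with $\ell/h_b$ a power of two. One parameter $L$, assumed larger than a constant, sets both the pixel size and the ROI radius $r$:
$$h_b\le a_b/L,\qquad r=La\le \ell/2 .$$
The index $p$ runs over the pixels of all bands. We write $x_p$ for the center of $p$ and $[f]_p$ for the integral of $f$ over $p$.

A source $s$ has a position $y_s$ and a spectrum $e_{sb}\ge0$ with $\sum_b e_{sb}=1$. The allowed sources form a compact set $\mathcal S$. A *model* is a finite nonnegative measure $\mu$ on $\mathcal S$, giving the expected counts from each source. A finite $\mathcal S$ is a *catalog*. The set $\mathcal S$ may instead contain all positions and a continuum of spectra, so that the number and positions of the sources are also fit. We assume nothing about separations.

Each band has a fixed background $B_b$, a nonnegative measure of mass at least one. The sky and the predicted counts are
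$$\sigma_b=B_b+\int e_{sb}\,\delta_{y_s}\,d\mu(s),\qquad m_p=[K_b*\sigma_b]_p .$$

### 2.2 The Deviance

Given counts $n_p\ge 0$, maximizing the likelihood is the same as minimizing the deviance (half the normalized Cash statistic [2]),
$$D(\mu)=\sum_p\Big(m_p-n_p+n_p\log\frac{n_p}{m_p}\Big).$$
A minimizer $\hat\mu$ exists because $\sum_p m_p=\mu(\mathcal S)+\text{const}$. Hats denote its sky, predictions, and deviance. The log likelihood still to be gained is $\Delta(\mu)=D(\mu)-\hat D$.

Let $H(m,m')=\sum_p(\sqrt{m_p}-\sqrt{m'_p})^2$. We use the elementary inequalities
$$m-n+n\log\frac nm\ge(\sqrt m-\sqrt n)^2,\qquad \frac{(m-n)^2}{2(m+n)}\le(\sqrt m-\sqrt n)^2\le\frac{(m-n)^2}{m+n},\tag{1}$$
together with $H(m,m'')\le 2H(m,m')+2H(m',m'')$.

### 2.3 The King Function

Fix $0<\kappa<2\gamma-2$. Positive constants $C$ and $c$ depend only on $\gamma$ and $\kappa$, and in Section 4 also on a contrast $\Lambda$. Outside Section 4 we may take $\kappa=\gamma-1$. We drop the band index where possible.

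Directly from its definition, $K$ satisfies
$$|K(x+\zeta)-K(x)|\le \tfrac12K(x)\quad\text{for }\zeta\in\mathbb C^2,\ |\zeta|\le c\max(a_b,|x|).\tag{2}$$
Cauchy's estimate then gives $|\partial_i^jK|\le j!\,(C/a_b)^jK$. Also $K*K\le CK$. Every blurred sky $\omega=K*\sigma$, with $\sigma\ge0$ and $\sigma\neq0$, therefore obeys
$$K*\omega\le C\omega,\qquad |\nabla\omega|\le C\omega/a_b,\qquad \omega(x+w)\le C(1+|w|/a_b)^{2\gamma}\,\omega(x).\tag{3}$$

We call a smooth positive function $\theta$ on $\mathbb T$ *slow* if $\theta(x+w)\le(1+|w|/a)^\kappa\theta(x)$ for all $x,w$. Such a function has $|\nabla\theta|\le\kappa\theta/a$ and, since $\kappa<2\gamma-2$, also $K*\theta\le C\theta$. We call a function *band-limited* if its frequencies lie in the disk $|\eta|\le1/a$.

## 3. Windows and Pixels

Consider one band. Let $\nu$ be a finite signed measure, such as the difference of two skies, and put $u=K*\nu$. For any blurred sky $\omega$, the integral $\int u^2/\omega$ is the Fisher information in the direction $\nu$. Confusion means that $\nu$ can be enormous while $u$ is tiny.

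### 3.1 Windowing

An ROI fit changes only part of the sky, which amounts to multiplying $\nu$ by a window. The danger is that the window spoils the cancellation within $\nu$. The following lemma says that, as seen by a band-limited window, $\nu$ is no larger than its blurred image.

**Lemma 1.** *There are functions $v_w$ on $\mathbb T$, indexed by $w\in\mathbb R^2$, such that for every band-limited $\chi$*
$$K*(\chi\nu)(x)=\int K(w)\,\chi(x-w)\,v_w(x-w)\,dw ,\tag{4}$$
*and for every $w$, every blurred sky $\omega$, and every slow $\theta$,*
$$\int|v_w|^2\,\frac\theta\omega\le C\int u^2\,\frac\theta\omega .\tag{5}$$

We draw two consequences. By Cauchy–Schwarz and (3), for any function $f$,
$$\Big|\int K(w)f(w)\,v_w(x-w)\,dw\Big|^2\le C\,\omega(x)\int K(w)f(w)^2\,\frac{|v_w(x-w)|^2}{\omega(x-w)}\,dw .\tag{6}$$

First, let $\chi_z$ be a family of band-limited windows, and let $\langle\cdot\rangle$ denote integration over $z$ against a measure for which $\langle\chi_z(y)^2\rangle\le2$ at every $y$. Put $f(w)=\chi_z(x-w)$ in (6), divide by $\omega(x)$, and integrate over $x$ and $z$. Using (5) with $\theta=1$ gives the *splitting inequality*
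$$\Big\langle\int\frac{(K*(\chi_z\nu))^2}{\omega}\Big\rangle\le C\int\frac{u^2}{\omega}.\tag{7}$$

Second, let $\theta$ be band-limited with $\theta(x+w)\le(1+|w|/R)^\kappa\theta(x)$ for some $R\ge a$. Then
$$\frac{(\theta(x-w)-\theta(x))^2}{\theta(x)}\le\big[(1+|w|/R)^\kappa-1\big]\,\theta(x-w).$$
Apply (4) with $\chi=\theta$ and with $\chi=1$, and put $f(w)=\theta(x-w)-\theta(x)$ in (6). We find
$$\int\frac{(K*(\theta\nu)-\theta u)^2}{\theta\,\omega}\le \epsilon_R\int u^2\,\frac\theta\omega ,\qquad \epsilon_R=C\int K(w)\big[(1+|w|/R)^\kappa-1\big]dw.\tag{8}$$
By dominated convergence, $\epsilon_R\to0$ as $R/a\to\infty$, uniformly over the bands.

What matters here is that $\hat K(\xi+\eta)/\hat K(\xi)$ is bounded for bounded $\eta$. For a Gaussian this ratio is unbounded, and (7) fails for constant $\omega$ and rapidly oscillating $\nu$. A similar ratio governs the screening effect in kriging [3].

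### 3.2 Binning

By Cauchy–Schwarz, binning cannot add information:
$$[f]_p^2/[\omega]_p\le[f^2/\omega]_p .\tag{9}$$
The next lemma is a converse for PSF-scaled pixels. We write $\theta_p=\theta(x_p)$, $u_p=[u]_p$, and $\omega_p=[\omega]_p$.

**Lemma 2.** *If $|\nu|\le\sigma$, $\omega=K*\sigma$, and $\theta$ is slow, then*
$$\int u^2\frac\theta\omega\le C\sum_p\theta_p\frac{u_p^2}{\omega_p}+Ce^{-cL}\sum_p\theta_p\omega_p .$$

*Proof.* Set $a_b=1$ and $W=\theta/\omega$, so that $|\nabla W|\le C_1W$. Let $\|\cdot\|$ be the norm of $L^2(W\,dx)$. The Poincaré inequality on each pixel gives
$$\|u\|^2\le C\sum_p\theta_pu_p^2/\omega_p+C_2L^{-2}\big(\|\partial_1u\|^2+\|\partial_2u\|^2\big).$$
Put $\lambda=L/(2\sqrt{C_2})$. If both $\|\partial_iu\|\le\lambda\|u\|$, the last term can be absorbed on the left, and we are done.

Otherwise, say $\|\partial_1u\|>\lambda\|u\|$, and put $N_j=\|\partial_1^ju\|$. Integration by parts gives $N_j^2\le N_{j-1}N_{j+1}+C_1N_{j-1}N_j$. The ratio $N_j/N_{j-1}$ therefore falls by at most $C_1$ at each step, and $N_j\ge(\lambda/2)^jN_0$ for $j\le\lambda/(2C_1)$. On the other hand, $|\partial_1^ju|\le j!\,C^j\omega$, so $N_j\le(Cj)^j(\int\theta\omega)^{1/2}$. Choosing $j=\lfloor c\lambda\rfloor$ yields $N_0\le2^{-j}(\int\theta\omega)^{1/2}$. ∎

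## 4. Edge Effects

Let $\mu'$ be any reference model, with predictions $m'$. We measure its misfit near a point $x$ by a weighted $\chi^2$,
$$X(x)=\sum_p\theta^x_p\Big[\frac{(n_p-m'_p)^2}{m'_p}+e^{-cL}m'_p\Big],\qquad\theta^x_p=\Big(1+\frac{|x_p-x|}{a}\Big)^{-\kappa},$$
where $c$ is the exponent in Lemma 2.

**Theorem 1.** *There is a constant $c_0>0$ with the following property. Suppose that either*

*(a) (bounded contrast) $m'_p\le\Lambda\,[K_b*B_b]_p$ in every pixel, or*

*(b) (high exposure) $X(x_p)\le c_0m'_p$ in every pixel.*

*Then at every point $x$ the best fit satisfies*
$$\sum_p\theta^x_p\Big(\sqrt{\hat m_p}-\sqrt{m'_p}\Big)^2\le C\,X(x).\tag{10}$$
*In case (b), $\tfrac12\le n_p/\hat m_p\le2$ in every pixel.*

To apply this to one ROI, absorb the frozen outside sources into the background, at whatever wrong values they have been given. Let $\mu'$ hold the true values inside. The theorem says that distant residuals are discounted by $(\text{distance}/a)^{-\kappa}$, no matter how many confused sources lie in between.

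Earlier decay results for inverse matrices [4, 5] and for optimization problems [6] have constants that depend on a condition number. Here the condition number may be infinite. Statistical rates for deconvolution without separation [7], and local error bounds for one-dimensional mixtures [8], concern random data drawn from the model. In contrast, (10) is deterministic.

### 4.1 Proof of Theorem 1

We first prove (10) under the assumption
$$m'_p\le\Lambda\hat m_p\quad\text{for all }p,\tag{11}$$
which follows from (a). As in the Caccioppoli inequality for elliptic equations, we test the optimality condition against a cutoff.

Let $\theta$ be the convolution of $(1+|\cdot-x|/R)^{-\kappa}$ with a band-limited Schwartz probability density of width $R$. Then $0<\theta\le1$, and $\theta$ satisfies the hypotheses of (8). The ratio $R/a$ will be a constant, so $\theta_p$ is comparable to $\theta^x_p$.

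In each band put $\nu=\sigma'-\hat\sigma$ and $\omega=K*(\sigma'+\hat\sigma)$. Thus $u_p=m'_p-\hat m_p$ and $\omega_p=m'_p+\hat m_p$. Put $d_p=n_p-m'_p$, and define
$$Y=\sum_p\theta_p\frac{u_p^2}{\omega_p},\qquad Z=\sum_p\theta_p\Big[\frac{d_p^2}{m'_p}+e^{-cL}m'_p\Big].$$

Write $[K*(\theta\nu)]_p=\theta_pu_p+g_p$. Within a pixel, $|\theta-\theta_p|\le C\theta_pa/R$. We apply (9), (8), and Lemma 2 in turn, and use the elementary bound $\omega_p\le4m'_p+4u_p^2/\omega_p$. The result is
$$\sum_p\frac{g_p^2}{\theta_p\omega_p}\le\epsilon\,(Y+Z),$$
where $\epsilon\to0$ as $R/a\to\infty$.

For $0\le t\le1$, the measure $\hat\mu+t\,\theta(y_s)(\mu'-\hat\mu)$ is a model. The derivative of its deviance at $t=0$ is nonnegative, which reads
$$\sum_p\frac{(u_p+d_p)(\theta_pu_p+g_p)}{\hat m_p}\le0 .$$
By (11), $\hat m_p\le\omega_p\le(1+\Lambda)\hat m_p$. Cauchy–Schwarz then gives
$$Y\le(1+\Lambda)\Big[\sqrt{YZ}+\sqrt{2\epsilon}\,(Y+Z)\Big].$$
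Fix $R/a$ so that $(1+\Lambda)\sqrt{2\epsilon}\le\frac12$. Then $Y\le CZ$, and (10) follows from (1).

In case (b), consider the data $m'+\tau(n-m')$ for $0\le\tau\le1$. They all satisfy (b), and for $c_0\le1/16$ they lie within 25% of $m'$. The attainable predictions form a closed convex set, on which the deviance is strictly convex and coercive. So $\hat m$ depends continuously on $\tau$, and $\hat m=m'$ at $\tau=0$.

Whenever $\max_p|\hat m_p/m'_p-1|\le\frac12$, condition (11) holds with $\Lambda=2$. Then (10) at $x=x_p$ gives $(\sqrt{\hat m_p}-\sqrt{m'_p})^2\le Cc_0m'_p$. For small $c_0$, this improves the bound $\frac12$ to $\frac14$. By continuity the bound $\frac14$ holds up to $\tau=1$, which proves both claims. ∎

### 4.2 Checking the Conditions

Condition (b) holds for well-exposed Poisson data. Suppose $\gamma>2$ and choose $\kappa>2$. Then $\sum_p\theta_p^x\le CT_0$, where $T_0=\sum_b(a/h_b)^2$ is the number of pixels under the broadest PSF.

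Let the counts be Poisson with means $m'$. Let $M\ge2$ bound the number of pixels and $\sum m'_p$, and take $L\ge C\log M$. If every $m'_p\ge\log M$, Bernstein's inequality gives $d_p^2/m'_p\le C\log M$ for all $p$, with probability at least $1-1/M$. Hence $X\le CT_0\log M$ everywhere. Condition (b) follows once every $m'_p$ exceeds a large multiple of $T_0\log M$.

The exponent $\kappa$ cannot exceed $2\gamma-2$. Take one band and one source, with a background of equal strength at the same position, so that (a) holds. Let the total counts be $\Phi$. Let the data equal $m'$, except that they are doubled in an annulus of radii $\rho$ and $2\rho$. The annulus holds a fraction $f\asymp(\rho/a)^{2-2\gamma}$ of the photons, and the best fit is $(1+f)m'$. At the source, for large $L$, the two sides of (10) are of order $f^2\Phi$ and $f\Phi(\rho/a)^{-\kappa}$. Letting $\rho\to\infty$ forces $\kappa\le2\gamma-2$.

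## 5. All-sky Iteration

### 5.1 Disjoint Tiles

In [1], each source belongs to one tile and is varied only with that tile. This can be slow whichever pixels each tile uses, including the suggested remedy of making the data regions disjoint as well.

Take one band, and two sources a distance $\delta a$ apart on opposite sides of a tile boundary. Let $A_p$ and $A'_p$ be the fractions of their photons that fall in pixel $p$, so that $A'_p/A_p=1+O(\delta)$. Place one background count at each position, and let $\Phi_1,\Phi_2$ be the total counts assigned there. Take the data $n=\Phi(A+A')$, for which $\hat D=0$, and start from $(3\Phi/2,\Phi/2)$.

In every pixel, $n_p/m_p=(1+O(\delta))\,2\Phi/(\Phi_1+\Phi_2)$. Refitting one flux on any set of pixels therefore sets it to $2\Phi$ minus the other, with an error $O(\delta\Phi)$. Under simultaneous updates, the error in $\Phi_1+\Phi_2$ merely changes sign, up to this error. This is an oscillation of the kind reported in [1].

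Under either simultaneous or sequential updates, both fluxes remain within $\Phi/8$ of their starting values for $c/\delta$ iterations. During that time (1) gives
$$D\ge \frac c\Phi(\Phi_1-\Phi_2)^2\sum_p\frac{(A_p-A'_p)^2}{A_p+A'_p}\ge c\,\Phi\delta^2 .$$
With $\delta=C/\sqrt\Phi$ and $\Phi$ large, the fit needs at least $c\sqrt\Phi$ iterations to come within one unit of the maximum log likelihood.

### 5.2 Iteration Prescription

We therefore let the sets of *free sources* overlap. A *refit* consists of two steps:

1. Draw a center $z$ uniformly from $\mathbb T$.
2. Maximize the likelihood of all the data over the sources within distance $r$ of $z$, holding the others fixed.

A *sweep* is a sequence of $\lceil\ell^2/r^2\rceil$ refits.

**Theorem 2.** *Let $M\ge2$ bound the number of pixels, the number of photons, and the deviance of the starting model. Let $\mu_k$ be the model after $k\ge1$ sweeps. Averaged over the random centers,*
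$$\mathbb E\,\Delta(\mu_k)\le Me^{-ck}+\frac Ck\big(\Gamma+Me^{-cL}\big).\tag{12}$$
*Here we may take:*

*(i) $\Gamma=\hat D$, for any data.*

*(ii) $\Gamma=S\log M$, if $\mathcal S$ is a catalog of $S\le M$ sources and the counts are independent Poisson variables drawn from a model with at most $M$ expected photons. An event of probability at most $1/M$ in the data is excluded.*

*(iii) $\Gamma=0$, if $\frac12\le n_p/\hat m_p\le2$ in every pixel.*

For $L\ge C\log M$ the term $Me^{-cL}$ is negligible. By (i), the deviance is within a factor $1+\varepsilon$ of its minimum after $O(\log M+1/\varepsilon)$ sweeps. By (ii), $O(\varepsilon^{-1}\log M)$ sweeps leave at most $\varepsilon$ in log likelihood per source, even if most pixels are empty. By (iii), $O(\log M)$ sweeps give $\mathbb E\Delta\le1/M$. Theorem 1(b) supplies the hypothesis of (iii), and the example of Section 5.1 satisfies it.

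We can now compare with earlier methods. The worst-case bounds for the Richardson–Lucy iteration [9] and for Bregman gradient methods [10] are of order (number of photons)$/k$, so they deteriorate with exposure. Our prescription is a subspace correction method [11]. Partitions of unity were used for constrained problems of this type in [12], and the passage from a one-step estimate to a rate in Section 5.5 is standard [13]. That theory yields geometric convergence in terms of a splitting constant and a coercivity constant. The contribution here is a bound that needs no coercivity in the source parameters and holds far from the maximum.

### 5.3 The Gain from One Refit

We first construct windows. In units with $a=1$, put $j=\lfloor L/24\rfloor$. Let $q$ be the product of two one-dimensional probability densities proportional to $[\sin(x/4j)/(x/4j)]^{2j}$. Each factor has frequencies in $[-\frac12,\frac12]$ and has mass at most $C4^{-j}$ beyond $|x|=8j$. So $q$ is band-limited, and its mass beyond radius $r/2$ is at most $\delta=Ce^{-cL}$.

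Let $\chi_z$ be the convolution of $q$ with the indicator of the disk of radius $r/2$ about $z$. Let $\phi_z$ equal $\chi_z$ on the ROI centered at $z$, and zero elsewhere. Then
$$0\le\phi_z\le\chi_z\le1,\qquad \chi_z-\phi_z\le\delta,\qquad\int(\chi_z-\phi_z)(y)\,dz\le\delta\,\pi r^2/4 .$$
The integral $V=\int\phi_z(y)\,dz$ is independent of $y$ and lies between $\pi r^2/8$ and $\pi r^2/4$. With $\langle\cdot\rangle=V^{-1}\int dz$, we have $\langle\phi_z\rangle=1$, $\langle\chi_z^2\rangle\le2$, and $\langle(\chi_z-\phi_z)^2\rangle\le2\delta^2$.

Let $\mu$ be the current model and $0\le t\le\frac12$. The refit at $z$ does at least as well as the trial model
$$\mu^z=\mu+t\,\phi_z(y_s)(\hat\mu-\mu),$$
which is nonnegative and agrees with $\mu$ outside the ROI. In a given pixel, the trial prediction is $m_p(1+t\alpha_z-t\beta_z)$, where
$$\alpha_z=[K*(\phi_z\hat\sigma)]_p/m_p,\qquad\beta_z=[K*(\phi_z\sigma)]_p/m_p .$$
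With $\rho=\hat m_p/m_p$, we have $0\le\alpha_z\le\rho=\langle\alpha_z\rangle$ and $0\le\beta_z\le1=\langle\beta_z\rangle$.

We bound the logarithm in two ways. Since $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$, and $\rho-1\ge\log\rho$,
$$\langle\log(1+t\alpha_z-t\beta_z)\rangle\ge t\log\rho-t^2\langle(\alpha_z-\beta_z)^2\rangle .$$
Alternatively, $1+t\alpha-t\beta\ge(1+t\alpha)(1-t\beta)$. Concavity gives $\log(1+t\alpha)\ge(\alpha/\rho)\log(1+t\rho)$ and
$$\log(1+t\rho)\ge t\log\rho-(1-t)\log(1-t)\ge t\log\rho+t-t^2 .$$
Also $\log(1-t\beta)\ge-(t+t^2)\beta$. The same average is therefore at least $t\log\rho-2t^2$.

Summing the better of the two bounds over pixels, we obtain
$$\langle D(\mu^z)-D(\mu)\rangle\le-t\,\Delta(\mu)+t^2\sum_pn_pf_p,\tag{13}$$
where, with $\nu=\hat\sigma-\sigma$,
$$f_p=\min\Big(2,\ \frac{\langle[K*(\phi_z\nu)]_p^2\rangle}{m_p^2}\Big).$$

### 5.4 The Second-order Term

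We show that every model with $D(\mu)\le M+1$ satisfies
$$\sum_pn_pf_p\le C_1\big(\Delta(\mu)+\Gamma'\big),\qquad\Gamma'=\Gamma+Me^{-cL},\tag{14}$$
with a constant $C_1\ge1$. By (1), such a model predicts at most $2M+2(M+1)\le5M$ photons. This includes $\hat\mu$.

Put $\omega=K*(\sigma+\hat\sigma)$. Where $\hat m_p>4m_p$, we have $m_pf_p\le2(\sqrt{\hat m_p}-\sqrt{m_p})^2$. Elsewhere, $m_pf_p\le5\langle[K*(\phi_z\nu)]_p^2\rangle/\omega_p$.

Now write $\phi_z=\chi_z-(\chi_z-\phi_z)$. The second part contributes at most $C\delta^2M$ in total, because
$$\big(K*((\chi_z-\phi_z)\nu)\big)^2\le\omega\cdot K*\big((\chi_z-\phi_z)^2|\nu|\big).$$
To the first part we apply (9), the splitting inequality (7), and Lemma 2. This gives
$$\sum_pm_pf_p\le C\,H(m,\hat m)+CMe^{-cL}.$$
For any nonnegative vector $n'$, we have $n'_p\le2m_p+2(\sqrt{n'_p}-\sqrt{m_p})^2$. Since $f_p\le2$,
$$\sum_pn'_pf_p\le C\big[H(m,\hat m)+H(m,n')+Me^{-cL}\big].\tag{15}$$

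*Case (i).* Take $n'=n$. By (1), $H(m,n)\le\hat D+\Delta$ and $H(\hat m,n)\le\hat D$. This gives (14).

*Case (iii).* Take $n'=\hat m$ and use $n\le2\hat m$. The derivative of $D$ at $\hat\mu$ in the direction $\mu-\hat\mu$ is nonnegative. Subtracting it from $\Delta$ gives
$$\Delta(\mu)\ge\sum_p\frac{n_p}{\hat m_p}\Big(m_p-\hat m_p+\hat m_p\log\frac{\hat m_p}{m_p}\Big)\ge\tfrac12H(m,\hat m),$$
and (14) follows.

*Case (ii).* We use a union bound over a net, as in [14]. Let $\mu^\circ$ be the true model. For a fixed pair of models in the roles of $\mu$ and $\hat\mu$, the Poisson generating function gives
$$\mathbb E\,e^{[D(\mu^\circ)-D(\mu)]/2}=e^{-H(m,m^\circ)/2},\qquad\mathbb E\,e^{\sum n_pf_p/2}\le e^{\sum m^\circ_pf_p}.$$
So, except with probability $2e^{-x}$,
$$H(m,m^\circ)\le D(\mu)-D(\mu^\circ)+2x,\qquad\sum n_pf_p\le2\sum m_p^\circ f_p+2x.\tag{16}$$

The background ensures that $m_p\ge c(h_b/\ell)^{2\gamma}\ge M^{-C}$. All terms in (16) are therefore Lipschitz in the two models on $[0,5M]^S$, with constant $M^C$. Take a grid of $M^{CS}$ pairs and $x=C'S\log M$, with $C'$ large. Outside an event of probability $1/M$, (16) then holds for all pairs, with $3x$ in place of $2x$.

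Since $D(\mu^\circ)\ge\hat D$, we obtain $H(m,m^\circ)\le\Delta+3x$ and $H(\hat m,m^\circ)\le3x$. Taking $n'=m^\circ$ in (15) gives (14).

### 5.5 The Rate

Let $\Delta_j$ be the expected value of $\Delta$ after $j$ refits. Exact refits never increase $D$, so (14) applies throughout. By (13), for every $0\le t\le t_0=1/(2C_1)$,
$$\Delta_{j+1}\le\Delta_j-\frac V{\ell^2}\Big(\frac t2\Delta_j-C_1t^2\Gamma'\Big).\tag{17}$$
Choosing $t=\min(t_0,\Delta_j/(4C_1\Gamma'))$ gives
$$\Delta_{j+1}\le\Delta_j-c\,\frac{r^2}{\ell^2}\min\Big(\Delta_j,\frac{\Delta_j^2}{\Gamma'}\Big).$$
If $\Delta_j\ge\Gamma'$ for at least half of the refits in $k$ sweeps, the final value is at most $Me^{-ck}$. Otherwise, at least half of the refits each increase $1/\Delta_j$ by $cr^2/(\ell^2\Gamma')$, and the final value is at most $C\Gamma'/k$. This proves Theorem 2. ∎

## 6. Computational Cost

Because the PSF has power-law tails, every pixel enters every refit. A direct implementation would cost time quadratic in the sky area. We avoid this by compressing the distant pixels.

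We count real arithmetic operations. A logarithm, or an evaluation of the pixel-integrated periodic PSF, counts as one operation. The background predictions are part of the input.

**Theorem 3.** *In the setting of Theorem 2, let $\mathcal S$ be a catalog of at most $M$ sources, and let $L\ge C\log M$. Let $T$ bound the number of pixels and sources that meet any one ROI. For $1/M\le\varepsilon\le1$, a model with $\mathbb E\Delta\le\varepsilon\Gamma+1/M$ can be computed in*
$$(\ell/r)^2\,(T\log M)^C/\varepsilon$$
*operations.*

For a fixed instrument and a bounded source density, we can take $L\asymp\log M$ and $h_b\asymp a_b/L$. Then $T$ is polylogarithmic in $M$. In case (iii) we set $\varepsilon=1$, and the joint maximum is found to within $1/M$ in nearly linear time.

The construction combines a tree code [15] with Carathéodory's theorem in the form used for cubature [16]. Given a $d$-dimensional space of functions, any finite set of nonnegatively weighted points can be reduced, by linear algebra, to $d$ of them with the same weighted sums on that space. Compression of mixture likelihoods to polylogarithmic size also appears in [17].

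*Proof.* In each band, form the tree of dyadic squares whose leaves are the pixels. It has $O(\log M)$ levels. Let $Q^+$ be the square $Q$ enlarged about its center by a large, fixed, odd factor. Below, "negligible" means at most $M^{-A}$, for a constant $A$ that we may choose as large as we like.

**Sources.** Each square $Q$ stores $O(\log^2M)$ weighted points whose moments, up to degree $O(\log M)$, match those of the sources in $Q$. These are obtained from the children of $Q$ by Carathéodory's theorem.

By (2), the response of a pixel $p$ to a source in $Q$ differs negligibly from a polynomial of this degree in the source position, provided that $p$ lies outside $Q^+$ or $Q$ is a leaf. Descending the tree meets $O(1)$ other squares per level. So the contribution to $m_p$ from the sources in any square can be found, with negligible error, in $(\log M)^C$ operations.

**Pixels.** Each square $Q$ also stores $O(\log^4M)$ of its pixels with nonnegative weights. This list reproduces $\sum_{p\subset Q}n_p\log m_p$, with negligible error, for *every* model that agrees with the current one inside $Q^+$.

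To construct it, write $m_p=v_p+F(x_p)$. Here $v_p$ comes from the background and the sources in $Q^+$, and $F$ comes from the unknown sources outside. By (2), $F$ is holomorphic on the polydisk of radius twice the side of $Q$ about its center $x_Q$, and there $|F-F(x_Q)|\le F(x_Q)/2$. For complex $v$ with $|v-v_0|\le v_0/2$, the function $\log(v+F(x))$ is then holomorphic and stays within $\log2$ of a constant.

For real $|v-v_0|\le v_0/8$ and $x\in Q$, this function therefore differs negligibly from a polynomial of degree $O(\log M)$ in three variables. The possible values $M^{-C}\le v_p\le5M$ are covered by $O(\log M)$ such intervals. Thus all the functions $p\mapsto\log m_p$ lie negligibly far from one known space of dimension $O(\log^4M)$, which contains the constants.

We apply Carathéodory's theorem to the union of the four children's lists. Those lists are valid for the models in question, because the enlargement of each child lies in $Q^+$. Total weight is preserved, so the errors only add over the levels.

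**Refits.** Only $O(T\log M)$ squares have an enlargement that meets a given ROI. We cover each band by the leaves among them and by the maximal squares whose enlargements miss the ROI. The lists of the latter remain valid however the ROI sources change. The sum $\sum_pm_p$ is known exactly, and the contribution of the fixed sources to each listed pixel is read from the source tree after setting the ROI fluxes to zero.

The refit is now, up to negligible error, the minimization of an explicit convex function of at most $T$ variables. It has $T(\log M)^C$ terms and is $M^C$-Lipschitz on a box of side $5M$. The ellipsoid method [18] solves it to negligible error in $(T\log M)^C$ operations. We then rebuild, from the leaves upward, the squares whose enlargements meet the ROI. Each is rebuilt from its children, so compression errors do not accumulate over time. Building the trees initially fits within the stated cost.

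**Accuracy.** Run $C\varepsilon^{-1}\log M$ sweeps, which is at most $M^C$ refits. For large $A$, their errors total at most $1/(3M)$, so $D\le M+1$ throughout. Iterating (17) with $t=c\varepsilon$ held fixed gives
$$\mathbb E\Delta\le\frac1{3M}+\varepsilon\Gamma'+\frac1{3M}.$$
Since $Me^{-cL}\le1/(3M)$, the theorem follows. ∎

## 7. Summary

We showed that, for a King PSF, the Fisher information of any change in the sky splits among overlapping windows with a constant that depends only on the tail index. From this we derived a bound on edge effects with the best possible exponent, a convergence rate for ROI fitting that is independent of source confusion, and a nearly linear algorithm for the joint fit.

The results have limits. We treated a flat, periodic sky with a fixed PSF in each band, and spectra enter as nonnegative combinations of allowed shapes. The constants are not optimized, and we have made no numerical tests. Geometric convergence to arbitrary accuracy is proved only when every pixel is well fit, which excludes the sparsely occupied high-energy bands of the LAT. With such bands, cases (i) and (ii) of Theorem 2 apply, and we do not know whether their $1/k$ term can be improved.

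## Appendix: Proof of the Windowing Lemma

We set $a_b=1$, so that the frequencies of $\chi$ satisfy $|\eta|\le1$. Here a hat denotes the Fourier transform, $\hat f(\xi)=\int_{\mathbb R^2} f(x)e^{-i\xi\cdot x}dx$, and $\|\cdot\|$ is the norm of $L^2(\mathbb T,\theta\,dx/\omega)$. Fix a smooth function $0\le\psi\le1$ on $\mathbb R^2$, equal to 1 on $|\xi|\le3$ and to 0 on $|\xi|\ge4$.

### A.1 The Transform of the King Function

The function $\hat K(\xi)$ is proportional to $|\xi|^{\gamma-1}$ times the modified Bessel function of the second kind of order $\gamma-1$. The standard integral representation of that function gives
$$\hat K(\xi)=e^{-|\xi|}P(|\xi|),\qquad P(\rho)=c\int_0^\infty e^{-t}\,[t(t+2\rho)]^{\gamma-3/2}\,dt .$$
Differentiating under the integral gives $|P^{(j)}(\rho)|\le C_j\rho^{-j}P(\rho)$. So $\hat K$ is positive, decays exponentially, is smooth away from the origin, and satisfies
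$$|\partial^\alpha\nabla\log\hat K(\xi)|\le C_\alpha|\xi|^{-|\alpha|}\qquad(|\xi|\ge1).\tag{18}$$

### A.2 Two Bounded Operators

First, if $|G|\le CK$, then $\|G*u\|\le C\|u\|$. Indeed, Cauchy–Schwarz and (3) give $|G*u|^2\le C\omega\,K*(u^2/\omega)$, and $K*\theta\le C\theta$.

Second, suppose a Fourier multiplier $s$ satisfies $|\partial^\alpha s(\xi)|\le(1+|\xi|)^{-|\alpha|}$ for $|\alpha|\le J=\lceil2\gamma\rceil$. We claim that it is bounded on the same space.

Let $k$ be its convolution kernel. Since $J\ge3$, the derivatives of $s$ of order $J$ are integrable, so $|k(x)|\le C|x|^{-J}$ away from the origin. Hence $|(1-\psi)k|\le CK$, and the first bound applies to this part.

The remaining part $\psi k$ is supported in $|x|\le4$ and has a bounded transform. By Plancherel's theorem,
$$\int_{|x-z|\le1}|(\psi k)*u|^2\le C\int_{|x-z|\le5}u^2 .$$
Multiply by $\theta(z)/\omega(z)$ and integrate over $z$. The weight changes by only a bounded factor over these disks, so the claim follows.

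### A.3 Low Frequencies

We show that $\psi/\hat K=\hat G$ with $|G|\le CK$. This is a form of Wiener's lemma.

Let $\varphi$ have transform $\psi(\xi/\delta)$, and put $f=\varphi-K*\varphi$. As $\delta\to0$,
$$\|f\|_{L^1}\le\int K(w)\,\|\varphi-\varphi(\cdot-w)\|_{L^1}\,dw\to0 .$$
Fix $\delta\le1$ so that $\|f\|_{L^1}\le\frac12$. We also have $|f|\le CK$. In a $j$-fold convolution evaluated at $x$, some argument has modulus at least $|x|/j$. Therefore
$$|f^{*j}(x)|\le j\,2^{1-j}\sup_{|y|\ge|x|/j}|f(y)|\le Cj^{1+2\gamma}2^{-j}K(x).$$

On $|\xi|\le3\delta$ we have $\hat f=1-\hat K$. Hence $\psi(2\xi/\delta)/\hat K=\psi(2\xi/\delta)\sum_{j\ge0}\hat f^{\,j}$, which is the transform of a function bounded by $CK$. The rest of $\psi/\hat K$ is smooth and compactly supported, so its inverse transform is also bounded by $CK$.

### A.4 High Frequencies

Define
$$s_w(\xi)=\frac{1-\psi(\xi)}{(2\pi)^2}\int_{\mathbb R^2}\psi(2\eta)\,\frac{\hat K(\xi+\eta)}{\hat K(\xi)}\,e^{i\eta\cdot w}\,d\eta .$$
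Only $|\xi|\ge3$ and $|\eta|\le2$ contribute. In that range, the logarithm of the ratio is $\int_0^1\eta\cdot\nabla\log\hat K(\xi+t\eta)\,dt$, and $|\xi+t\eta|\ge|\xi|/3\ge1$. By (18), every derivative $\partial_\xi^\alpha\partial_\eta^\beta$ of the ratio is $O(|\xi|^{-|\alpha|})$. Integrating by parts in $\eta$ gives, for every $j$,
$$|\partial_\xi^\alpha s_w(\xi)|\le C_{\alpha,j}\,(1+|w|)^{-j}(1+|\xi|)^{-|\alpha|}.$$
By Section A.2, the operator $S_w$ with this multiplier has norm at most $C_j(1+|w|)^{-j}$.

### A.5 Construction of $v_w$

Put
$$v_w(y)=(G*u)(y)+\frac{(S_wu)(y+w)}{K(w)} .$$
Translation by $w$ changes $\|\cdot\|$ by at most a power of $1+|w|$, and $1/K(w)$ is also bounded by such a power. The decay of $S_w$ absorbs both, which proves (5).

For (4), it suffices to take $\chi(y)=e^{i\eta\cdot y}$ with $|\eta|\le1$. The Fourier coefficients of $\nu$ are bounded and $\hat K$ decays exponentially, so we may also treat each mode $\nu=e^{i\xi\cdot y}dy$ separately. After division by $e^{i(\xi+\eta)\cdot x}$, the right side of (4) is
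$$\psi(\xi)\hat K(\xi+\eta)+\hat K(\xi)\int s_w(\xi)\,e^{-i\eta\cdot w}\,dw=\psi(\xi)\hat K(\xi+\eta)+(1-\psi(\xi))\hat K(\xi+\eta).$$
Here we used Fourier inversion and $\psi(2\eta)=1$. The sum is $\hat K(\xi+\eta)$, which equals the left side. ∎
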